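# Holes in the control sets of linear control systems on nilpotent homogeneous spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Da Silva, Duman and Kizil described the control sets of singular one-input linear control systems on a planar homogeneous space of the Heisenberg group. These sets need not be convex, but none of them has a hole. We ask which holes can appear for other nilpotent groups.

We consider linear control systems on simply connected nilpotent homogeneous spaces, under the Lie algebra rank condition, with a compact convex neighborhood of zero as control range. The interior of a control set, when nonempty, is always simply connected. It is 3-connected if the group has step two, and contractible if the group is a Heisenberg group. The first two statements are sharp: every simply connected compact polyhedron is a retract of such an interior in step three, and every 3-connected one in step two. These examples have several inputs. If the step is unrestricted, one input suffices.

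## 1 Introduction

For a linear control system on $\mathbb R^n$ with bounded convex control range, the control set with nonempty interior is convex. Linear control systems (LCSs) were extended to Lie groups by Markus [16] and by Ayala and Tirao [2], and Jouan [14] showed that their projections to homogeneous spaces model a large class of control-affine systems. On groups, the existence, uniqueness and boundedness of control sets with nonempty interior have been studied in [1, 7, 12] and most recently in [8]. For the Heisenberg group and its homogeneous spaces there are explicit descriptions [9, 10, 11].

Our starting point is the paper [9] of Da Silva, Duman and Kizil. The control sets with nonempty interior found there are the plane, strips, and a nonconvex region between two graphs. Thus convexity is lost, but the topology remains trivial. In this paper we ask whether this persists: *can a control set on a simply connected nilpotent homogeneous space have holes, and if so, which ones?*

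The answer depends on the step of the group. Assume the Lie algebra rank condition, and let $\mathcal C^\circ$ be the nonempty interior of a control set on such a space $L\backslash G$.

| State space | $\mathcal C^\circ$ is always | Converse |
|---|---|---|
| $G$ of any step | simply connected | every simply connected compact polyhedron is a retract of some $\mathcal C^\circ$, already in step three |
| $G$ of step two | 3-connected | every 3-connected compact polyhedron is a retract of some $\mathcal C^\circ$ |
| $G$ of step two, $\dim[\mathfrak g,\mathfrak g]\le 5$ | contractible | |
| $L=\{e\}$ | contractible | |

For example, in step two $\mathcal C^\circ$ can retract onto $S^4$, but never onto $S^2$ or $S^3$. In step three it can retract onto any simply connected closed smooth manifold. The third row covers the Heisenberg groups of all dimensions. The last row shows that holes appear only after passing from the group to a homogeneous space. We determine the possible retracts of $\mathcal C^\circ$, and make no claim about its exact homotopy type.

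To our knowledge, this question has not been considered before. The closest topological work concerns Lie semigroups in semisimple groups [19] and homotopies through trajectories [4, 5]. We use the latter notion in Section 3.1. The invariance of orbits under central and unstable directions, also used below, is due in the group case to Da Silva [6, 8].

The paper has three further sections. Section 2 fixes the setting and the tools. Section 3 proves the restrictions, case by case. Section 4 constructs the systems with prescribed retracts.

## 2 Preliminaries

This section collects the facts about control systems and topology that we need.

### 2.1 Control-affine systems

Let $\Omega$ be a compact convex neighborhood of $0$ in a Euclidean space. Consider on a connected manifold $M$ the system
$$\dot{\mathbf v}=f_0(\mathbf v)+\sum_j\omega_jf_j(\mathbf v),\qquad \omega(\tau)\in\Omega .$$
A *control* is a piecewise constant function $[0,T]\to\Omega$, and $T\ge0$ is its *duration*. We write $\alpha*\beta$ for $\alpha$ followed by $\beta$. A family of controls is *continuous* if the durations vary continuously and the controls, extended by zero, vary continuously in $L^1$. A *cycle at* $\mathbf v$ is a control steering $\mathbf v$ to itself.

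Solutions are denoted by $\varphi(\tau,\mathbf v,\omega)$, and positive and negative orbits by $\mathcal O^\pm(\mathbf v)$. The *Lie algebra rank condition* (LARC) says that the Lie algebra generated by $f_0,f_1,\dots$ spans every tangent space.

**2.1 Definition:** A *control set* is a maximal nonempty set $\mathcal C$ such that each $\mathbf v\in\mathcal C$ has a forward trajectory remaining in $\mathcal C$ for all time and satisfies $\mathcal C\subset\operatorname{cl}\mathcal O^+(\mathbf v)$. Its interior is denoted by $\mathcal C^\circ$.

Under the LARC, exact controllability holds in $\mathcal C^\circ$ [3, Chapter 3]. Consequently, for $\mathbf v_0\in\mathcal C^\circ$,
$$\mathcal O^\pm(\mathbf v_0)\ \text{ are open, and }\ \mathcal C^\circ=\mathcal O^+(\mathbf v_0)\cap\mathcal O^-(\mathbf v_0).\tag{1}$$
In particular, a trajectory with both ends in $\mathcal C^\circ$ lies in $\mathcal C^\circ$. Conversely, a point interior to both of its orbits lies in the interior of a control set.

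**2.2 Lemma:** Let $E$ be a linear automorphism of a Euclidean space with no eigenvalue of modulus less than one, and let $\varepsilon>0$. For all large $N$ there are linear maps $R_0,\dots,R_{N-1}$ with $\|R_i\|<\varepsilon$ and $\sum_iE^iR_i=I$.

**Proof:** Put $S_N=\sum_{i<N}E^i(E^i)^\top$. For $v\neq0$ the vectors $(E^\top)^iv$ do not tend to zero, so $\langle S_Nv,v\rangle$ increases to infinity. By compactness, this happens uniformly on the unit sphere. The maps $R_i=(E^i)^\top S_N^{-1}$ satisfy $\sum E^iR_i=I$ and $\sum R_i^\top R_i=S_N^{-1}\to0$. $\square$

### 2.2 LCSs on nilpotent groups and their homogeneous spaces

Throughout, $G$ is a connected, simply connected nilpotent Lie group with Lie algebra $\mathfrak g$. An LCS on $G$ has left-invariant control fields, and its drift has a flow $\{\varphi_\tau\}$ of automorphisms. We write $(d\varphi_\tau)_e=e^{\tau\mathcal D}$, where $\mathcal D$ is a derivation. The solutions satisfy
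$$\varphi(\tau,hg,\omega)=\varphi_\tau(h)\,\varphi(\tau,g,\omega).\tag{2}$$
If $L$ is a closed connected $\varphi_\tau$-invariant subgroup, the system projects to $M=L\backslash G$. This projection is what we call an *LCS on* $L\backslash G$. Connectedness of $L$ is equivalent to simple connectedness of $M$.

Let $G^1=G$, $G^{j+1}=[G,G^j]$ and $M_j=LG^{j+1}\backslash G$. The system projects to each $M_j$. The space $M_0$ is a point, and $M_j=M$ for large $j$. Since $G^j$ is central modulo $G^{j+1}$, the map $M_j\to M_{j-1}$ is a principal bundle for the vector group $V_j=G^j/(G^j\cap LG^{j+1})$. Writing its action additively, (2) gives
$$\varphi(\tau,\mathbf v+a,\omega)=\varphi(\tau,\mathbf v,\omega)+e^{\tau C_j}a,\qquad \mathbf v\in M_j,\ a\in V_j,\tag{3}$$
where $C_j$ is induced by $\mathcal D$.

For a linear map on a space $V$, we write $V=V^-\oplus V^0\oplus V^+$ for the splitting by the sign of the real parts of its eigenvalues.

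**2.3 Proposition:** If $G$ has step at most two, an LCS on $L\backslash G$ is equivalent to a system
$$\dot\xi=A_0\xi+B_0\omega,\qquad \dot z=C_0z+q(\xi,\omega),\qquad(\xi,z)\in\mathfrak a\times V.\tag{4}$$
Here $\mathfrak a,V$ are vector spaces, $\dim V\le\dim[\mathfrak g,\mathfrak g]$, and $q$ is a polynomial of total degree at most two.

**Proof:** Let $\mathfrak z=[\mathfrak g,\mathfrak g]$ and let $\mathfrak l$ be the Lie algebra of $L$. Choose a complement $V$ of $\mathfrak l\cap\mathfrak z$ in $\mathfrak z$ and a complement $\mathfrak a$ of $\mathfrak l+\mathfrak z$ in $\mathfrak g$. Then $\mathfrak g=\mathfrak l\oplus\mathfrak a\oplus V$. In exponential coordinates the projection to $L\backslash G$ is
$$l+\xi+z\mapsto\big(\xi,\ z-\tfrac12[l,\xi]_V\big).$$
At $\xi+z$, the velocity of the system on $G$ is $v=\mathcal D\xi+\mathcal Dz+Y_\omega+\frac12[\xi,Y_\omega]$, where $Y_\omega\in\mathfrak g$ is linear in $\omega$. It projects to $(v_{\mathfrak a},\,v_V-\frac12[v_{\mathfrak l},\xi]_V)$. This has the stated form because $\mathfrak z$ is central and $\mathcal D$-invariant. $\square$

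We will recognize our examples as LCSs through the following special case of Jouan's equivalence theorem [14].

**2.4 Proposition:** Give the coordinates of $\mathbb R^n$ weights in $\{1,\dots,d\}$, and consider a polynomial control-affine system with $f_0(0)=0$. Suppose that, along each coordinate of weight $w$, the component of $f_0$ has weighted degree at most $w$, and those of the control fields have weighted degree less than $w$. Then the system is equivalent to an LCS on some $L\backslash G$, with $G$ of step at most $d$.

**Proof:** Let $\mathfrak g$ consist of all polynomial fields satisfying the condition imposed on the control fields. It is a finite-dimensional Lie algebra of step at most $d$. It contains the constant fields and is normalized by $f_0$. All these fields are complete, since their equations can be solved weight by weight as linear equations.

Hence $G$ acts transitively on the right of $\mathbb R^n$, and the stabilizer $L$ of $0$ is connected. The flow $\phi_\tau$ of $f_0$ induces automorphisms $\varphi_\tau$ of $G$ with $\phi_\tau(0\cdot g)=0\cdot\varphi_\tau(g)$. So $L$ is invariant and $f_0$ is the projection of a linear vector field. $\square$

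**2.5 Lemma:** Let an LCS on $L\backslash G$ satisfy the LARC, and let $\mathbf v_0\in\mathcal C^\circ$. It holds:

1. Each point of $\mathcal O^+(\mathbf v_0)$ has a neighborhood whose points are reached from $\mathbf v_0$ by a continuous family of controls of a common duration.
2. There are cycles at $\mathbf v_0$ of every sufficiently large duration.

**Proof:** Let $\mathcal L_0$ be the ideal generated by the control fields in the Lie algebra of the system. It is finite-dimensional, so the flows of the system preserve it. These flows generate a transitive group, so $\mathcal L_0$ has constant rank. The rank is full because the drift vanishes at the coset $L$. Therefore the system on $M\times\mathbb R$ obtained by adding time as a state satisfies the LARC.

By Krener's construction [15, Chapter 3], there are $\dim M+1$ constant controls such that the map from their durations to (endpoint, total duration) is a local diffeomorphism at arbitrarily small positive durations. The endpoint then lies in $\mathcal C^\circ$, and we append a fixed control taking it back to $\mathbf v_0$. This gives $T>0$ and a continuous family realizing all pairs (endpoint, duration) near $(\mathbf v_0,T)$.

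Appending a further fixed control proves item 1. The durations of cycles form an additive semigroup containing an interval, which proves item 2. $\square$

We keep this $T$. For $\mathbf v$ near $\mathbf v_0$, we denote by $\omega_{\mathbf v}$ the control of duration $T$ in this family that steers $\mathbf v_0$ to $\mathbf v$.

**2.6 Lemma:** Let an LCS satisfying the LARC have the form (4), with $q$ of any degree, and let $\mathbf v_0\in\mathcal C^\circ$. Then $\mathcal O^+(\mathbf v_0)$ is invariant under translations by $V^0\oplus V^+$, and $\mathcal O^-(\mathbf v_0)$ under translations by $V^0\oplus V^-$.

**Proof:** Put $E=e^{TC_0}$. For small $a\in V$, the control $\omega_{\mathbf v_0+a}$ steers $\mathbf v_0+z$ to $\mathbf v_0+Ez+a$. Concatenating such controls and using Lemma 2.2 gives $\mathbf v_0+(V^0\oplus V^+)\subset\mathcal O^+(\mathbf v_0)$. Any control carries this affine subspace onto a parallel one, which proves the first assertion. The second follows by reversing time. $\square$

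### 2.3 Topological tools

A nonempty space is *$n$-connected* if it is path connected and $\pi_1=\dots=\pi_n=0$. We use three known results.

- **(T1)** Let $W\subset X\times V$ be open, where $X$ is a manifold and $V$ a vector space. If every fiber of $W\to X$ is $n$-connected, this map induces isomorphisms on $\pi_j$ for $j\le n$. This is a case of [13, Proposition 2.6].
- **(T2)** The join of two simply connected spaces of CW type is 4-connected [17]. A join with a contractible factor is contractible.
- **(T3)** A continuous surjection between compact polyhedra whose fibers are convex polytopes is a homotopy equivalence. This is a case of [20].

## 3 The topology of control sets

In this section, $\mathcal C$ is a control set with nonempty interior of an LCS on $M=L\backslash G$ satisfying the LARC. We fix $\mathbf v_0\in\mathcal C^\circ$. No assumption is made on the spectrum of the drift.

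### 3.1 The case of arbitrary step

**3.1 Theorem:** $\mathcal C^\circ$ is simply connected.

**Proof:** *Step 1. The trajectory of any cycle $\omega$ at $\mathbf v_0$ is null-homotopic in $\mathcal C^\circ$.*

We prove the following by induction on $j$. There are cycles $\alpha,\beta$ at $\mathbf v_0$ and a continuous family $\omega^s$, $s\in[0,1]$, such that
$$\omega^0=\alpha*\beta,\qquad\omega^1=\alpha*\omega*\beta,$$
and each $\omega^s$ is a cycle at the image of $\mathbf v_0$ in $M_j$.

For $j=0$, take $\alpha,\beta$ of duration zero and let $\omega^s$ run through the initial segments of $\omega$.

Suppose the family is given for $j-1$. Identify $V_j$ with the fiber of $M_j\to M_{j-1}$ through the image of $\mathbf v_0$, taking this image as origin. By (3), $\omega^s$ acts on the fiber as $z\mapsto E_sz+c_s$, where $E_s=e^{T_sC_j}$ and $T_s$ is its duration. The path $c_s$ is continuous and $c_0=c_1=0$.

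For small $a\in V_j$, choose continuously a point $\mathbf v(a)\in M$ over $a$, with $\mathbf v(0)=\mathbf v_0$. The control $\omega_{\mathbf v(a)}$ acts on the fiber as $z\mapsto Ez+a$, where $E=e^{TC_j}$. Precede $\omega^s$ by these controls for $a_{N-1},\dots,a_0$, and follow it by those for $a'_0,\dots,a'_{N-1}$. The resulting control sends $0$ to
$$E^N\Big(E_s\sum_iE^ia_i+c_s+\sum_iE^{-i-1}a_i'\Big).\tag{5}$$

Write $c_s=c_s'+c_s''$ with $c_s'\in V_j^0\oplus V_j^+$ and $c_s''\in V_j^-$. Let $R_i$ be given by Lemma 2.2 for $E$ on $V_j^0\oplus V_j^+$, and $R_i'$ for $E^{-1}$ on $V_j^-$. Put
$$a_i=-R_iE_s^{-1}c_s',\qquad a_i'=-R_i'Ec_s''.$$
For large $N$ these vectors are small, uniformly in $s$, and (5) vanishes. They also vanish at $s=0,1$. At both ends of the family we have therefore added the same cycles at $\mathbf v_0$. This completes the induction.

When $M_j=M$, the trajectories of $\omega^s$ form a based homotopy, which lies in $\mathcal C^\circ$ by (1). Hence $[\alpha][\beta]=[\alpha][\omega][\beta]$ in $\pi_1(\mathcal C^\circ,\mathbf v_0)$, and $[\omega]=1$.

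*Step 2. The universal covering is trivial.*

Any two trajectories from $\mathbf v_0$ to $\mathbf v\in\mathcal C^\circ$ are homotopic in $\mathcal C^\circ$ with fixed ends: append a common return to $\mathbf v_0$ and use Step 1. Assigning to $\mathbf v$ their homotopy class defines a section of the universal covering of $\mathcal C^\circ$. It is continuous by Lemma 2.5. A connected covering with a continuous section has one sheet. $\square$

### 3.2 The case of step two

We now use the form (4) and write $\mathbf v_0=(\xi_0,z_0)$. The projections of $\mathcal O^\pm(\mathbf v_0)$ to $\mathfrak a$ are the orbits of $\xi_0$ for a linear system. They are open. They are also convex, since cycles allow us to give two controls the same duration before taking convex combinations. Let $X$ be their intersection, and put
$$U^\pm=\mathcal O^\pm(\mathbf v_0)\cap(X\times V).$$
Then $\mathcal C^\circ=U^+\cap U^-$. By Lemma 2.6, the fibers of $U^+$ and $U^-$ over $\xi\in X$ are, respectively,
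$$F^-_\xi\times V^0\times V^+\qquad\text{and}\qquad V^-\times V^0\times F_\xi^+,$$
where $F_\xi^\pm\subset V^\pm$ are nonempty and open.

**3.2 Lemma:** It holds:

1. $U^+$ and $U^-$ are contractible.
2. $F_\xi^-$ and $F_\xi^+$ are simply connected for every $\xi\in X$.

**Proof:** By time reversal, it suffices to treat $U^+$ and $F^-_\xi$.

(1) Let $S\subset U^+$ be compact. Its projection lies in a convex polytope contained in $X$. Steer the vertices of this polytope to $\xi_0$ by controls of a common duration, and interpolate these controls linearly over a triangulation. The resulting trajectories deform $S$, inside $U^+$, into the fiber over $\xi_0$.

By Lemma 2.6 we can deform it further into $\mathbf v_0+V^-$. Repeating the cycle $\omega_{\mathbf v_0}$ then moves it into a ball around $\mathbf v_0$ contained in $U^+$. Thus all homotopy groups of the manifold $U^+$ vanish.

(2) It suffices to treat the fiber $R$ of $U^+$ over $\xi$. Let $\mathcal P_\tau$ be the convex set of controls of duration $\tau$ steering $\xi_0$ to $\xi$. Let $Q:\mathcal P_\tau\to R$ be the endpoint map from $\mathbf v_0$. Any two points of $R$ lie in $Q(\mathcal P_\tau)$ for large $\tau$, so $R$ is path connected.

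The $\xi$-trajectory is affine in the control and $\deg q\le2$. Hence $Q$ is a polynomial of degree at most two on every segment. If $Q(\omega)=Q(\omega')$, it follows that
$$Q\big((1-s)\omega+s\omega'\big)=Q(\omega)+s(1-s)v\tag{6}$$
for some $v\in V$. This path goes out and back along a segment, so it is null-homotopic within its own image.

Now take a closed path in $R$. By Lemma 2.5, it splits into finitely many arcs, each of which lifts continuously to one and the same $\mathcal P_\tau$. Join the ends of consecutive lifts by segments. We obtain a closed path in the convex set $\mathcal P_\tau$, so its image is null-homotopic in $R$. By (6), that image is homotopic to the original path. $\square$

**3.3 Theorem:** If $G$ has step at most two, then $\mathcal C^\circ$ is 3-connected. If, in addition, $\dim V^-\le2$ or $\dim V^+\le2$, then $\mathcal C^\circ$ is contractible. This last condition holds whenever $\dim[\mathfrak g,\mathfrak g]\le5$.

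**Proof:** Up to the factor $V^0$, the fiber of $U^+\cup U^-$ over $\xi$ is
$$(F^-_\xi\times V^+)\cup(V^-\times F^+_\xi).$$
These two open sets meet in $F_\xi^-\times F_\xi^+$. Their union is therefore homotopy equivalent to the double mapping cylinder of $F_\xi^-\leftarrow F_\xi^-\times F_\xi^+\to F_\xi^+$, which is the join of $F_\xi^-$ and $F_\xi^+$. By Lemma 3.2 and (T2), it is 4-connected. Since $X$ is convex, (T1) shows that $U^+\cup U^-$ is 4-connected.

As $U^\pm$ are contractible, the Mayer–Vietoris sequence gives
$$\widetilde H_j(\mathcal C^\circ)\cong\widetilde H_{j+1}(U^+\cup U^-)=0,\qquad j\le3 .$$
Theorem 3.1 and the Hurewicz theorem prove the first assertion.

A simply connected open set in a vector space of dimension at most two is contractible. Under the additional hypothesis, all the joins are thus contractible, and the same argument applies in every degree. $\square$

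### 3.3 The case $L=\{e\}$

Let $G^\pm$, $G^0$ and $G^{\pm,0}$ be the connected subgroups with Lie algebras $\mathfrak g^\pm$, $\mathfrak g^0$ and $\mathfrak g^\pm\oplus\mathfrak g^0$. One has $G=G^{+,0}G^-=G^{-,0}G^+$ with unique factors, and $G^{+,0}\cap G^{-,0}=G^0$; see [6, Proposition 2.9] and [8, Section 2.2].

**3.4 Proposition:** If $L=\{e\}$, then $\mathcal C^\circ$ is contractible.

**Proof:** We first show that $G^{+,0}\mathbf v_0\subset\mathcal O^+(\mathbf v_0)$. This is a case of [8, Theorem 3.9], and we include a short argument. For a small identity neighborhood $\mathcal N\subset G^{+,0}$, put
$$S_n=\varphi_{(n-1)T}(\mathcal N)\cdots\varphi_T(\mathcal N)\,\mathcal N,\qquad S=\bigcup_nS_n.$$
By (2), $S\mathbf v_0\subset\mathcal O^+(\mathbf v_0)$. By Lemma 2.2, $S$ contains the center $Z$ of $G^{+,0}$. Since $\varphi_{nT}(S)S_n\subset S$, we get $ZS=S$. Repeating the argument in $G^{+,0}/Z$ gives $S=G^{+,0}$, by induction on the dimension.

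It follows from (2) that $\mathcal O^+(\mathbf v_0)$ is the full preimage of an open positively invariant set $N^+\subset G^{+,0}\backslash G$. The cycle $\omega_{\mathbf v_0}$ acts on this quotient by $G^{+,0}g\mathbf v_0\mapsto G^{+,0}\varphi_T(g)\mathbf v_0$, $g\in G^-$. Repeating it deforms any compact subset of $N^+$ into a small ball, so $N^+$ is contractible. Likewise, $\mathcal O^-(\mathbf v_0)$ is the preimage of a contractible set $N^-\subset G^{-,0}\backslash G$.

The map $G\to(G^{+,0}\backslash G)\times(G^{-,0}\backslash G)$ is onto, because $G=G^{+,0}G^{-,0}$. It is thus a principal bundle with contractible fiber $G^0$. By (1), $\mathcal C^\circ$ is the preimage of $N^+\times N^-$, and so it is contractible. $\square$

## 4 Control sets with prescribed retracts

We now show that Theorem 3.1 and the 3-connectedness in Theorem 3.3 are the only restrictions on compact polyhedral retracts. The two cases are treated together. Fix
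$$d\in\{2,3\},\qquad\ell=3-d,$$
and a $(2\ell+1)$-connected compact polyhedron $K$ with a base point $*$.

The system will have two halves. One records polynomial information about an average of its past inputs, and the other about an average of its future inputs. This information determines the averages up to an ambiguity that depends on a slow variable $b$. The retraction will be built from a function of the averages that does not see this ambiguity.

### 4.1 Two auxiliary maps

Realize $K$ as a subcomplex of an $n$-simplex $B\subset\mathbb R^n$ with barycenter $0$. Let $K_1,\dots,K_N$ be the simplices of $K$, and put $K_0=\emptyset$. For $0\le i\le N$, let $\lambda_i(b)$ be the sum of the barycentric coordinates of $b\in B$ at the vertices outside $K_i$. Thus $\lambda_0=1$, and
$$I(b):=\{i:b\in K_i\}=\{i:\lambda_i(b)=0\}.$$
Let $\Delta\subset\mathbb R^{N+1}$ be the standard simplex, with vertices $\mathbf e_0,\dots,\mathbf e_N$. Define
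$$\Gamma(b)=\{p\in\Delta:\ \operatorname{supp}p\subset I(b),\ \ |\operatorname{supp}p|\le\ell+1\}.$$
This set is empty unless $b\in K$, and it never contains $\mathbf e_0$.

**4.1 Lemma:** There is a continuous map $F:B\times\Delta\times\Delta\to K$ such that:

1. for every $q\in\Delta$, the maps $F(b,\cdot,q)$ and $F(b,q,\cdot)$ are constant on $\Gamma(b)$;
2. $F(b,p,q)=b$ if $p,q\in\Gamma(b)$;
3. $F(b,p,q)=*$ if $p=\mathbf e_0$ or $q=\mathbf e_0$.

**Proof:** Let $\Gamma'=\{(b,p):p\in\Gamma(b)\cup\{\mathbf e_0\}\}$, a subcomplex of $B\times\Delta$. It projects onto a subcomplex of $\Delta$ of dimension at most $\ell$, with faces of $B$ as fibers. By (T3) and the connectivity of $K$, every map $\Gamma'\to K$ is null-homotopic, and hence extends to $B\times\Delta$. So there is $f:B\times\Delta\to K$ with $f(b,p)=b$ for $p\in\Gamma(b)$ and $f(b,\mathbf e_0)=*$.

Consider the subcomplexes
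$$Y_1=\{(b,p,q):(b,p)\in\Gamma'\},\qquad Y_2=\{(b,p,q):(b,q)\in\Gamma'\}.$$
On $Y_1\cup Y_2$ define
$$F(b,p,q)=\begin{cases}f(b,q),&p\in\Gamma(b),\\ f(b,p),&q\in\Gamma(b),\\ *,&p=\mathbf e_0\text{ or }q=\mathbf e_0.\end{cases}$$
The formulas agree on overlaps and give items 1–3.

By (T3), each $Y_i$ is homotopy equivalent to a complex of dimension at most $\ell$. Projecting to $\Delta\times\Delta$ shows that $Y_1\cap Y_2$ is homotopy equivalent to one of dimension at most $2\ell$. Their double mapping cylinder, and hence $Y_1\cup Y_2$, has the homotopy type of a complex of dimension at most $2\ell+1$. Therefore $F$ is null-homotopic on $Y_1\cup Y_2$ and extends to $B\times\Delta\times\Delta$. $\square$

For $P\in\mathbb R^{N+1}$, put
$$m(P)=\sum_iP_i,\qquad\Psi_{ij}(P)=P_i^{\,d-1}P_j\quad(i\ne j).$$
When $m(P)>0$, let $\pi(P)=P_+/m(P_+)\in\Delta$, where $P_+$ is the coordinatewise positive part. Since $m(P_+)\ge|P|_1/2$,
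$$|\pi(P)-\pi(P')|_1\le\frac{4\,|P-P'|_1}{|P|_1}.\tag{7}$$

**4.2 Lemma:** Suppose that $m(P)=m(P')>0$, $\Psi(P)=\Psi(P')$, and $\lambda_i(b)(P_i-P_i')=0$ for all $i$. Then either $P=P'$, or both $\pi(P)$ and $\pi(P')$ belong to $\Gamma(b)$.

**Proof:** Assume $P\ne P'$. Every index at which they differ lies in $I(b)$. If $\Psi(P)=0$, then $P$ and $P'$ are multiples of distinct vertices $\mathbf e_i,\mathbf e_j$, and the conclusion follows.

Otherwise they have the same support $J$, with $|J|\ge2$. For $d=3$, the identity $P_i^3=\Psi_{ij}^2/\Psi_{ji}$ on $J$ would force $P=P'$. For $d=2$ and $|J|\ge3$, the identity $P_i^2=\Psi_{ij}\Psi_{il}/\Psi_{jl}$ and the values $\Psi_{ij}$ give $P'=\pm P$, and the equal sums would again force $P=P'$.

Hence $d=2$ and $|J|=2$. The vectors have equal sums, so they differ at both indices of $J$. Thus $J\subset I(b)$. $\square$

### 4.2 The system $\Sigma_K$

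We need a nilpotent matrix with an approximate eigenvalue $-1$. Triangular Toeplitz matrices are a classical source of approximate eigenvalues [18], and we take Fejér weights as coefficients. Let $S$ be the nilpotent shift on $\mathbb R^k$, and put
$$A=-\tfrac1{10}(4S+3S^2+2S^3+S^4),\qquad h=k^{-1/2}(1,\dots,1),\qquad\epsilon=k^{-1/2}.$$
Then $\|A\|\le1$ and $|Ah+h|\le2\epsilon$. Extending $v\in\mathbb R^k$ by zero, we have
$$5|v|^2-20\langle Av,v\rangle=\sum_{j\in\mathbb Z}(v_j+\dots+v_{j+4})^2\ge0 .$$
These facts and variation of constants give, for $\sigma\ge0$,
$$\begin{aligned}\|e^{\sigma A}\|&\le e^{\sigma/4},&|e^{\sigma A}h-e^{-\sigma}h|&\le2\epsilon e^{\sigma/4},\\ \|e^{-\sigma A}\|&\le e^{\sigma},&|e^{-\sigma A}h-e^{\sigma}h|&\le2\epsilon\sigma e^{\sigma}.\end{aligned}\tag{8}$$

The first half of the system has the variables
$$x_i\in\mathbb R^k,\qquad\zeta_i\in\mathbb R,\qquad z_{ij}\in(\mathbb R^k)^{\otimes(d-1)},\qquad w^{(1)}_i,w^{(2)}_i\in\mathbb R^k,$$
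where $0\le i,j\le N$ and $i\neq j$. We write $t=(\zeta,z,w^{(1)},w^{(2)})$. Its inputs are:

- vectors $u=u^{(0)},u^{(1)},u^{(2)}$ in the ball of radius $5$ of $\ker m\subset\mathbb R^{N+1}$;
- vectors $\alpha$ and $\nu$ in the unit balls of the $x$-space and the $t$-space.

The second half has a barred copy of all these variables and inputs. There is also a shared variable $b\in\mathbb R^n$, with input $\beta\in B$. Put $\mu=\sum_ix_i$ and $\bar\mu=\sum_i\bar x_i$, and define
$$\begin{array}{lll}d=2:&A_d=A,&g_{ij}(x,u)=u_jx_i+u_ix_j,\\[2pt] d=3:&A_d=A\otimes I+I\otimes A,&g_{ij}(x,u)=u_j\,x_i\otimes x_i+2u_i\,x_i\otimes x_j.\end{array}$$

For a parameter $\delta>0$, the system $\Sigma_K$ consists of $\dot b=(\beta-b)/k$, the equations
$$\left\{\begin{aligned}\dot x_i&=Ax_i+u_ih+\alpha_i/k,\\ \dot\zeta_i&=-\zeta_i+\lambda_i(b)u_i+\delta\nu_{\zeta_i},\\ \dot z_{ij}&=(A_d-I)z_{ij}+g_{ij}(x,u)+\delta\nu_{z_{ij}},\\ \dot w_i^{(r)}&=-\big(A+(r+1)I\big)w_i^{(r)}+u_i^{(r-1)}h+u_i^{(r)}\bar\mu+\delta\nu_{w_i^{(r)}},\qquad r=1,2,\end{aligned}\right.\tag{9}$$
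and their mirror image. The mirror image is obtained by exchanging barred and unbarred symbols and multiplying the right-hand sides by $-1$.

Give $\xi=(b,x,\bar x)$ weight $1$ and $(t,\bar t)$ weight $d$. By Proposition 2.4, $\Sigma_K$ is an LCS on a homogeneous space of a group of step at most $d$. The inputs $\beta,\alpha,\bar\alpha,\nu,\bar\nu$ give constant fields spanning the state space. Hence the LARC holds, and the origin lies in the interior of a control set $\mathcal C$.

The system has the form (4), with $q$ of degree at most $d$. The matrix $C$ of the $t$-equation satisfies
$$\|C\|\le4,\qquad\|e^{\sigma C}\|\le e^{-\sigma/2}\quad(\sigma\ge0),\tag{10}$$
and the matrix of the $\bar t$-equation is $-C$.

We use the following linear functions of the state, and their barred versions:
$$y_i=\langle x_i,h\rangle,\qquad Z_{ij}=\langle z_{ij},h^{\otimes(d-1)}\rangle,\qquad W_i^{(r)}=\langle w_i^{(r)},h\rangle .$$
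We abbreviate $m=m(y)$ and $\bar m=m(\bar y)=\langle\bar\mu,h\rangle$. The constants in $O(\epsilon)$ below do not depend on $k$, $\delta$ or the trajectory.

**4.3 Lemma:** Consider a trajectory on $(-\infty,0]$, with a measurable control, that rests at the origin for all sufficiently negative times. Put
$$p^{(r)}=\int_0^\infty e^{-(r+1)\sigma}u^{(r)}(-\sigma)\,d\sigma,\qquad p=p^{(0)} .$$
If $\nu=0$, then at time $0$ it holds:

1. $\zeta_i=\lambda_i(b)p_i+O(\epsilon)$;
2. $w_i^{(r)}=p_i^{(r-1)}h+p_i^{(r)}\bar\mu+O(\epsilon)$;
3. $Z_{ij}=\Psi_{ij}(y)-\Psi_{ij}(y-p)+(1+|y|)O(\epsilon)$;
4. if $x_i=y_ih$ for all $i$, then $z_{ij}=\big(\Psi_{ij}(y)-\Psi_{ij}(y-p)\big)h^{\otimes(d-1)}+(1+|y|)O(\epsilon)$.

The input $\nu$ affects only $t$, and changes $t(0)$ by at most $2\delta$. The mirror statements hold for trajectories on $[0,\infty)$ with $b(0)\in B$ that eventually rest at the origin.

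**Proof:** We use variation of constants in (9). Item 1 follows from $b\in B$ and $|\dot b|=O(1/k)$.

Since $m(\bar u)=0$, we have $\dot{\bar\mu}=-A\bar\mu+O(1/k)$. Hence $e^{-\sigma A}\bar\mu(-\sigma)=\bar\mu(0)+e^\sigma O(\epsilon)$. Item 2 follows by inserting this and (8) into
$$w_i^{(r)}(0)=\int_0^\infty e^{-(r+1)\sigma}\Big(u_i^{(r-1)}(-\sigma)\,e^{-\sigma A}h+u_i^{(r)}(-\sigma)\,e^{-\sigma A}\bar\mu(-\sigma)\Big)d\sigma .$$

For the remaining items, put $X_i(\sigma)=e^{\sigma A}x_i(-\sigma)$ and $p(\sigma)=\int_0^\sigma e^{-\tau}u(-\tau)\,d\tau$. By (8),
$$X_i(\sigma)=x_i(0)-\int_0^\sigma e^{\tau A}\big(u_i(-\tau)h+\alpha_i(-\tau)/k\big)d\tau=x_i(0)-p_i(\sigma)h+e^{\sigma/4}O(\epsilon).\tag{11}$$
Since $e^{\sigma A_d}=(e^{\sigma A})^{\otimes(d-1)}$,
$$z_{ij}(0)=\int_0^\infty e^{-\sigma}g_{ij}\big(X(\sigma),u(-\sigma)\big)\,d\sigma .\tag{12}$$
Moreover, $\langle g_{ij}(X,u),h^{\otimes(d-1)}\rangle=D\Psi_{ij}(Y)u$, where $Y_i=\langle X_i,h\rangle$. By (11), replacing $Y(\sigma)$ with $y-p(\sigma)$ changes this expression by at most $(1+|y|)e^{\sigma/2}O(\epsilon)$. This error is integrable against $e^{-\sigma}$. The main term is
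$$\int_0^\infty D\Psi_{ij}\big(y-p(\sigma)\big)\,\frac{dp}{d\sigma}\,d\sigma=\Psi_{ij}(y)-\Psi_{ij}(y-p),$$
which proves item 3.

Under the hypothesis of item 4, (11) reads $X_i(\sigma)=(y_i-p_i(\sigma))h+e^{\sigma/4}O(\epsilon)$. The same computation then applies directly to (12).

The bound on the effect of $\nu$ follows from (10). Finally, time reversal exchanges the two halves, and the only properties of $b$ we used were $b\in B$ and $|\dot b|=O(1/k)$. $\square$

### 4.3 The control set of $\Sigma_K$

**4.4 Theorem:** Let $K$ be a compact polyhedron. It holds:

1. If $K$ is simply connected, it is homeomorphic to a retract of the interior of a control set of an LCS satisfying the LARC on some $L\backslash G$, with $G$ of step at most three.
2. If $K$ is 3-connected, the same is true with $G$ of step at most two.

**Proof:** We use $\Sigma_K$, with $d=3$ and $d=2$ respectively. Fix $\rho>0$ such that the open $3\rho$-neighborhood of $K$ in $\mathbb R^n$ retracts onto $K$. We will choose a small $\eta\in(0,\frac12)$, then a small $\delta$, and finally a large $k$.

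*Step 1. A set $\mathcal E$ containing $\mathcal C^\circ$.*

Call a vector $p$ with $m(p)=0$ and $|p|\le5$ *compatible* with a state $\mathbf v$ if, for all $i\neq j$,
$$\begin{aligned}|\zeta_i-\lambda_i(b)p_i|&<3\delta,\\ |Z_{ij}-\Psi_{ij}(y)+\Psi_{ij}(y-p)|&<3\delta(1+|y|),\\ |W_i^{(1)}-\bar mW_i^{(2)}-p_i|&<3\delta(1+|\bar m|)+2\bar m^2.\end{aligned}\tag{13}$$
Define compatibility of $\bar p$ by the mirror conditions. Let $\mathcal E$ be the set of states with $b\in B$ that admit a compatible pair $(p,\bar p)$.

For large $k$, every point of a trajectory from the origin to itself lies in $\mathcal E$, even if the control is only measurable. Indeed, take $p,\bar p$ from Lemma 4.3. Items 1 and 3 give the first two inequalities. By item 2, the main term of $W^{(1)}-\bar mW^{(2)}$ is $p-\bar m^2p^{(2)}$, and $|p^{(2)}|\le5/3$ gives the third. In particular, $\mathcal C^\circ\subset\mathcal E$.

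*Step 2. A continuous map $\mathcal E\to K$.*

Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $0$ on $(-\infty,\eta]$ and to $1$ on $[2\eta,\infty)$. When $m,\bar m\ge\eta$, put
$$H(\mathbf v,p,\bar p)=F\Big(b,\ \chi(\bar m)\pi(y-p)+(1-\chi(\bar m))\mathbf e_0,\ \ \chi(m)\pi(\bar y-\bar p)+(1-\chi(m))\mathbf e_0\Big).$$
Otherwise put $H=*$. By item 3 of Lemma 4.1, $H$ is continuous.

We claim that $\eta$ and $\delta$ can be chosen, independently of $k$, so that replacing a compatible $p$ by another compatible $p'$ changes $H$ by less than $\rho$.

We may assume $m,\bar m\ge\eta$. Put $P=y-p$ and $P'=y-p'$, so that $m(P)=m(P')=m$. By uniform continuity of $F$, there is $\vartheta>0$, depending only on $F$ and $\rho$, such that the claim holds whenever $|\pi(P)-\pi(P')|_1<\vartheta$. There are three cases.

(i) $\bar m\le2\eta$. Require $\delta\le\eta^2$. The last inequality in (13) gives $|p-p'|_1\le28(N+1)\eta^2$, while $|P|_1\ge\eta$. By (7), the claim holds for small $\eta$. We fix such an $\eta$.

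(ii) $|y|\ge R$. Since $|p|,|p'|\le5$, inequality (7) gives the claim for a sufficiently large $R$, which we fix.

(iii) $\bar m\ge2\eta$ and $|y|\le R$. Here $\chi(\bar m)=1$. Suppose the claim fails along a sequence $\delta\to0$, with arbitrary values of $k$. The data $b,y,p,p'$ and the last argument $q$ of $F$ range in a compact set independent of $k$. Passing to a limit in the first two inequalities of (13), we obtain $b,P,P'$ satisfying the hypotheses of Lemma 4.2, with
$$|F(b,\pi(P),q)-F(b,\pi(P'),q)|\ge\rho.$$
This contradicts Lemma 4.2 and item 1 of Lemma 4.1.

The claim follows, and the same argument applies to $\bar p$. So, at a given state, the values of $H$ on any two compatible pairs differ by less than $2\rho$.

Compatibility of a fixed pair is an open condition on the state. Choose a locally finite partition of unity $\{\psi_a\}$ on $\mathcal E$, and pairs $(p_a,\bar p_a)$ compatible wherever $\psi_a>0$. The continuous map
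$$r_0(\mathbf v)=\sum_a\psi_a(\mathbf v)H(\mathbf v,p_a,\bar p_a)\in\mathbb R^n$$
satisfies
$$|r_0(\mathbf v)-H(\mathbf v,p,\bar p)|<2\rho\quad\text{for every compatible pair }(p,\bar p).\tag{14}$$
Composing it with the neighborhood retraction gives $r_K:\mathcal E\to K$.

*Step 3. A copy of $K$ in $\mathcal C^\circ$.*

For $b\in K$, let $s(b)$ be the state whose shared variable is $b_k=(1-1/k)b$, with
$$x_0=\bar x_0=h,\qquad\zeta_0=\bar\zeta_0=1,$$
and all other variables zero. This is an affine embedding of $K$, on which $y=\bar y=\mathbf e_0$ and $\mu=\bar\mu=h$.

Choose $i\in I(b)$ and put $p=\mathbf e_0-\mathbf e_i$. On $[-k,0]$ use the constant inputs
$$\beta=b_k,\qquad(u^{(0)},u^{(1)},u^{(2)})=(p,-2p,3p),$$
with all other inputs zero. They are admissible since $3\sqrt2<5$. Solve the $\xi$-equation backward from the $\xi$-component of $s(b)$.

The resulting point $\xi(-k)$ can be reached from $\xi=0$. Indeed, $b_k\in\operatorname{int}B$, and the $x$- and $\bar x$-equations are controllable through $\alpha,\bar\alpha$, by Lemma 2.2 with $E=e^{\pm A}$. The durations can be matched by waiting at zero. We thus obtain a trajectory from the origin, with $\nu=0$, that has the required value of $\xi(0)$.

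Along it, $(p^{(0)},p^{(1)},p^{(2)})=(p,-p,p)+O(\epsilon)$. We also have $\lambda_i(b_k)=O(\epsilon)$ and $\Psi(\mathbf e_0)=\Psi(\mathbf e_i)=0$. Items 1, 2 and 4 of Lemma 4.3 therefore show that $t(0)$ is within $O(\epsilon)$ of the $t$-component of $s(b)$.

A constant input $\nu$ on $[-k,0]$ adds $\delta C^{-1}(e^{kC}-I)\nu$ to $t(0)$. By (10), this can be any vector of norm at most $\delta/8$. For large $k$ we can therefore remove the error exactly. The $\bar t$-equation is unstable, so Lemma 2.6 allows us to prescribe $\bar t$ as well. Hence $s(b)\in\mathcal O^+(0)$.

The shared variable can also be steered from $b_k$ to $0$, so the mirror argument gives $s(b)\in\mathcal O^-(0)$. By (1), $s(K)\subset\mathcal C^\circ$.

*Step 4. The retraction.*

For large $k$, the pair $p=\bar p=\mathbf e_0-\mathbf e_i$ is compatible with $s(b)$. Indeed, the left-hand sides in (13) are $O(\epsilon)$, $0$ and at most $1$, respectively, and $m=\bar m=1$. For this pair,
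$$H(s(b),p,\bar p)=F(b_k,\mathbf e_i,\mathbf e_i).$$
As $k\to\infty$, this tends uniformly to $F(b,\mathbf e_i,\mathbf e_i)=b$. By (14), $|r_0(s(b))-b|<3\rho$ for large $k$. Retracting the straight-line homotopy shows that $r_K\circ s$ is homotopic to the identity of $K$.

By the homotopy extension theorem, $r_K|_{\mathcal C^\circ}$ is homotopic to a map $r':\mathcal C^\circ\to K$ with $r'\circ s=\mathrm{id}_K$. Then $s\circ r'$ retracts $\mathcal C^\circ$ onto $s(K)$. $\square$

### 4.4 The one-input case

The systems of [9] have a single input. This imposes no further restriction if the step is allowed to grow.

**4.5 Theorem:** Every simply connected compact polyhedron is homeomorphic to a retract of the interior of a control set of a one-input LCS, with $\Omega=[-1,1]$ and satisfying the LARC, on a simply connected nilpotent homogeneous space.

**Proof:** Write the system $\Sigma_K$ of Theorem 4.4, with $d=3$, as $\dot{\mathbf v}=f(\mathbf v,\omega)$. Denote its state space by $M$ and its control range by $\Omega_K$.

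*Step 1. Reduction to finitely many control values.*

Using only the constant control fields, choose $c>0$ and values $\pm\omega^j\in\operatorname{int}\Omega_K$ that add to the drift $\pm c$ times the $j$-th coordinate vector of $M$. For $a\in M$, apply successively $\operatorname{sgn}(a_j)\omega^j$ for time $|a_j|/c$. The resulting diffeomorphism $\Phi_a$ satisfies
$$\Phi_a^{\pm1}(0)=\pm a+O(|a|^2).$$
Fix $\varrho>0$ so that both errors are at most $\varrho/3$ for $|a|\le\varrho$. Let $\mathcal B$ be the open ball of radius $\varrho/3$ around $0$.

By compactness, there are finitely many controls such that each point of $s(K)$ is steered into $\mathcal B$ by one of them and reached from $\mathcal B$ by another. After a slight shrinking, their values lie in $\operatorname{int}\Omega_K$. By Weierstrass approximation and interpolation, there is a polynomial curve $\gamma:[-1,1]\to\Omega_K$ with $\gamma(0)=0$ that passes through these values and through all $\pm\omega^j$.

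*Step 2. The one-input system.*

For $\kappa>0$, consider on $\mathbb R\times M$ the system
$$\dot\theta=\kappa(\omega-\theta),\qquad\dot{\mathbf v}=f(\mathbf v,\gamma(\theta)),\qquad\omega\in[-1,1].$$
It is an LCS by Proposition 2.4, with weights $1$, $\deg\gamma$ and $3\deg\gamma$ for $\theta$, $\xi$ and $(t,\bar t)$. At each $\theta$, the span of the derivatives of $\gamma$ of positive order contains every $\omega^j$. Iterated brackets with $\partial_\theta$ therefore give the LARC.

Imitate a control with successive values $\gamma(\theta_1),\gamma(\theta_2),\dots$ by using $\theta_1,\theta_2,\dots$ for the same durations. Then use $\pm1$ to return $\theta$ to zero, which takes time at most $(\log2)/\kappa$. The function $\gamma(\theta(\cdot))$ is $O(1/\kappa)$-close in $L^1$ to the original control. As $\kappa\to\infty$, the induced diffeomorphism of $\{0\}\times M$ and its inverse converge locally uniformly to the original ones. For the family $\Phi_a$, the imitations are continuous in $a$ and the convergence is uniform for $|a|\le\varrho$.

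For large $\kappa$, the imitations of $a\mapsto\Phi_a^{\pm1}(0)$ are thus within $2\varrho/3$ of $\pm a$. By Brouwer's theorem, both orbits of the origin contain $\{0\}\times\mathcal B$. The fields for $\omega=\pm1$ cross $\{\theta=0\}$ in opposite directions, so both orbits are neighborhoods of the origin. Hence the origin lies in the interior of a control set $\mathcal C_1$.

Imitating the finitely many controls of Step 1 gives the first inclusion in
$$\{0\}\times s(K)\subset\mathcal C_1^\circ\subset[-1,1]\times\mathcal E.$$
The second follows from Step 1 of Theorem 4.4, since trajectories from the origin satisfy $|\theta|\le1$ and project to trajectories of $\Sigma_K$. The map $(\theta,\mathbf v)\mapsto r_K(\mathbf v)$ now yields a retraction as before. $\square$

**4.6 Remark:** The drift of $\Sigma_K$ is singular in the sense of [9]: the origin is not its only zero. Theorem 4.4 also holds with a hyperbolic drift. Replace $A$ by $(1-\varepsilon)A-\varepsilon I$, with $\varepsilon>0$ small. The estimates (8) and (10) are unchanged, so $\mathcal C^\circ\subset\mathcal E$ still holds. The finite family of controls and the Brouwer argument above show that $s(K)\subset\mathcal C^\circ$ persists for small $\varepsilon$.
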